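# A Parity Law for Wide Neural-Variable-Structure Consensus Control of Nonlinear MASs with a Periodic Leader

Claude

*Autonomous unpublished manuscript*

*Abstract*— The neural-variable-structure controller of Khoshnevisan and Liu assigns $m$ identical neurons to each of the $n$ states of a follower. The span of the network does not depend on $m$, yet their simulations become more accurate as $m$ grows. This paper asks what width achieves when the uncertainty lies outside that span. We consider the attack-free loop without its disturbance observer, a periodic leader, smooth globally Lipschitz nonlinearities, and smooth disturbances with the leader's period. For an open dense set of leaders that keep the reference positions positive, the answer depends on the parity of $n$. If $n$ is odd, the graph is acyclic, and the feedback gain exceeds a threshold independent of $m$, then every solution has ultimate error $O(1/m)$, with an explicit leading term. If $n$ is even, then for all uncertainties outside one hyperplane, every solution has root-mean-square error at least $c\,m^{-1/2}$, for any graph and any fixed gains. For $n=2$ and an open half-space of uncertainties, the ultimate error has a positive lower bound independent of $m$. The cause is a holonomy of the network weights, which is a rotation of an $(n-1)$-dimensional space.

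## 1 INTRODUCTION

Neural networks are a standard means of compensating unknown dynamics in adaptive control and in multi-agent systems (MASs) [2], [3]. The usual reason for adding neurons is that a larger network approximates more functions. Accordingly, the usual ultimate error bounds contain the approximation error of the network [2]–[4], and this term does not decrease with the learning rate.

The consensus controller of [1], designed for singular input gains and denial-of-service (DoS) attacks, does not fit this picture. By [1, Eq. (7)], all $m$ neurons attached to a state $x_l$ compute the same function $\tanh x_l$. The network therefore spans the same $n$ functions at every width. Nevertheless, [1, Fig. 4] reports smaller position and acceleration errors for larger $m$. Duplicating a neuron multiplies its learning rate, so the following question arises. Can a fixed, small set of features cancel an uncertainty that it cannot represent, if it learns fast enough?

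Positive results of this kind modify the adaptive law. With parameter projection and adaptation gain $\gamma$, time-varying uncertainties give prediction errors of order $\gamma^{-1/2}$ [5]. With additional discontinuous terms, asymptotic tracking is possible [6]. The law in [1] has no projection, leakage or discontinuity. For such laws, boundedness is known when the excitation dominates the disturbance [7], and the dependence of excitation on the closed-loop state is examined in [8]. Periodic solutions under *slow* adaptation are studied in [9]. For purely sinusoidal regressors the adaptive loop is equivalent to a time-invariant filter [10], from which the fast limit can be read off. That equivalence is unavailable for state-dependent features.

The geometry used below has precedents in other fields. The transport equation is that of Kato's adiabatic theorem [11]. The drift of the weights is analogous to the drift of a redundant manipulator under pseudoinverse control [12], [13]. A drift per cycle also produces an error floor in regularized zeroing neural networks [14]. To our knowledge, the resulting parity law and the error rates below are new. The contributions are as follows.

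1) **A geometric criterion.** The $q$ distinct features, evaluated along the reference, define a rotation $H\in SO(q-1)$. It always has a nonzero fixed vector when $q$ is even. For the network of [1] with $q=n$ odd, it has none for generic leaders with positive reference positions (Lemma 1, Proposition 1).

2) **A global $1/m$ expansion.** Suppose $H$ has no nonzero fixed vector, the graph is acyclic, and the feedback gain exceeds an $m$-independent threshold. Then every solution has ultimate error $O(1/m)$, and we identify the leading term (Theorem 1). The approximation error need not be small.

3) **A lower bound for every solution.** If $H$ has a fixed vector and one explicit integral of the uncertainty is nonzero, the root-mean-square error is at least $c\,m^{-1/2}$ (Theorem 2). The exponent is optimal over the class of features we allow.

4) **An error floor.** For second-order agents with the features of [1] and positive reference positions, one sign of that integral keeps the ultimate error away from zero at all widths (Theorem 3).

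Section 2 formulates the problem, and Section 3 proves the three theorems. Section 4 applies them to the network of [1] and gives examples. Sections 5 and 6 discuss their scope and conclude.

## 2 PROBLEM FORMULATION: WIDE NETWORKS ON A PERIODIC ORBIT

### 2.1 Network topology and agent model

There are $N$ followers and a leader, indexed by $0$. Set $\alpha_{ij}=1$ if follower $i$ receives data from agent $j\ne i$, and $\alpha_{ij}=0$ otherwise. We assume $\alpha_i=\sum_j\alpha_{ij}\ge1$. As in [1], every follower has access to the leader's trajectory.

Let $n\ge2$, let $J$ be the $n\times n$ upper shift matrix, and let $B=(0,\dots,0,1)^T$. The followers obey

$$\dot X_i=A_iX_i+B\big(b_iu_i+f_i(X_i)+\omega_i(t)\big),\qquad A_i=J+a_iBB^T,\quad b_i\neq0. \tag{1}$$

The leader's state is $X_0=(y_0,\dot y_0,\dots,y_0^{(n-1)})^T$, where $y_0$ is smooth and $T$-periodic. This includes the periodic orbits of the autonomous leader in [1]. For a spacing $d$, define

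$$r_i=X_0+(id,0,\dots,0)^T,\qquad E_i=X_i-r_i,\qquad \mathbf E=(E_1,\dots,E_N),\qquad E_0=0.$$

### 2.2 Neural-variable-structure controller

Each follower carries $m$ copies of a feature vector $\varphi\in\mathbb R^q$, with weights $\hat\eta_i^1,\dots,\hat\eta_i^m$. In [1], $q=n$ and

$$\varphi=(\tanh x_{1i},\dots,\tanh x_{ni})^T. \tag{2}$$

Given $\psi>0$, let $P_i>0$ solve

$$P_iA_i+A_i^TP_i-\alpha_ib_i^2P_iBB^TP_i+\psi I=0. \tag{3}$$

Put $u_i^{\rm ff}=y_0^{(n)}-a_iy_0^{(n-1)}$. With scalar gains $\varepsilon>0$, $K_\eta>0$ and $K_u\ge0$, the controller [1, Eqs. (16), (19), (20)] reads

$$\begin{aligned}
u_i&=-\tfrac12\alpha_ib_iB^TP_iE_i+\pi_i+\frac{b_i}{b_i^2+\varepsilon}\Big(u_i^{\rm ff}-\sum_{\ell=1}^m\varphi^T\hat\eta_i^\ell-K_u\tanh(B^TP_iE_i)\Big),\\
\dot{\hat\eta}_i^\ell&=K_\eta^{-1}\varphi\,B^TP_iE_i .
\end{aligned} \tag{4}$$

The factor $b_i/(b_i^2+\varepsilon)$ comes from the regularized inverse of the singular matrix $b_i^2BB^T$. The neighbor term is

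$$\pi_i=\tfrac12b_i\sum_j\alpha_{ij}B^TP_i\,\mathrm{diag}(\tanh P_iE_i)\,(E_j-K_C\bar E_j),$$

where $K_C$ is diagonal and $\bar E_j$ has entries $e\tanh(\varrho e)$, with $e$ running over the entries of $E_j$ and $\varrho$ a constant. We use only its smoothness and the bound

$$|\pi_i|\le C\min\{1,|E_i|\}\sum_j\alpha_{ij}|E_j|. \tag{5}$$

**Remark 1:** The disturbance observer [1, Eq. (21)] is omitted, because its right-hand side contains the unknown function $f_i$.

### 2.3 Normalized error dynamics

Fix a follower and drop its index. Define

$$\lambda=\frac{b^2}{b^2+\varepsilon},\quad w=\lambda\sum_\ell\hat\eta^\ell,\quad Q=\frac{P}{|PB|},\quad k=\frac{\psi}{2|PB|},\quad \gamma=\frac{\lambda|PB|}{K_\eta}\,m,$$

and $\bar A=A-\frac12\alpha b^2BB^TP$. Then (1) and (4) give

$$\begin{aligned}
\dot E&=\bar AE+B\big[h(t,E)-\varphi(t,E)^Tw-g(s)+\delta\big],\\
\dot w&=\gamma\,\varphi(t,E)\,s,\qquad s=B^TQE .
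\end{aligned} \tag{6}$$

Here $g(s)=\lambda K_u\tanh(|PB|s)$, $\delta=b\pi$, and

$$h(t,E)=f(r(t)+E)+\omega(t)-(1-\lambda)u^{\rm ff}(t).$$

By (3), $Q\bar A+\bar A^TQ=-2kI$. Also $|QB|=1$, so $|s|\le|E|$. The width enters only through $\gamma$. The last term of $h$ shows that regularizing the input gain can move the uncertainty outside the span of the features, even when $f$ lies in it.

Write $h_0(t)=h(t,0)$ and $\phi(t)=\varphi(t,0)$.

**Assumption 1:** For every follower, $h$ and $\varphi$ are smooth, $T$-periodic in $t$, and globally Lipschitz in $E$, uniformly in $t$. The function $\varphi$ is bounded.

For the features (2), this holds if each $f_i$ is smooth and globally Lipschitz and each $\omega_i$ is smooth and $T$-periodic. The closed loop then has linear growth, so all solutions exist for all $t\ge0$.

**Assumption 2:** For every follower, $\phi(t)\ne0$ for all $t$, and the $q$ components of $\phi$ are linearly independent functions.

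Throughout, $L,L_1,L_2$ denote constants that depend only on $h$ and $\varphi$. The constants $C$, and those in $O(\cdot)$, may also depend on the plant, graph and gains, but not on $m$ or on the solution. The values of $L$ and $C$ may change from line to line.

## 3 HOLONOMY AND STEADY-STATE ACCURACY

### 3.1 Holonomy of the features

If $E\approx0$ and $\gamma s\approx\sigma$, then (6) suggests the limit problem

$$\phi^Tw=h_0,\qquad \dot w=\phi\,\sigma. \tag{7}$$

The weights must stay on a moving hyperplane, and they can move only along its normal. The issue is whether they return to their starting point after one period.

Let $\nu=\phi/|\phi|$ and define $R(t)\in SO(q)$ by

$$\dot R=(\dot\nu\nu^T-\nu\dot\nu^T)R,\qquad R(0)=I.$$

Then $R(t)\nu(0)=\nu(t)$. Hence $R(T)$ restricts to a rotation $H$ of the $(q-1)$-dimensional space $\nu(0)^\perp$. We call $H$ the *holonomy*, and we call the follower *nonresonant* if $H-I$ is invertible.

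A *neutral direction* is a smooth $T$-periodic function $p$ such that

$$\phi^Tp=0,\qquad \dot p=\kappa\,\phi$$

for some scalar function $\kappa$. Its *drift* is

$$\beta=\int_0^T\kappa(t)h_0(t)\,dt. \tag{8}$$

**Lemma 1:** Suppose $\phi$ never vanishes.

(a) The neutral directions are the functions $R(t)z$ with $z\in\ker(H-I)$. The dimension of this kernel has the parity of $q-1$. In particular, a nonzero neutral direction exists whenever $q$ is even.

(b) Under Assumption 2, every nonzero neutral direction has $\kappa\not\equiv0$.

(c) If the follower is nonresonant, then for all smooth $T$-periodic $y$ and $v$, the system $\phi^Tw=y$, $\dot w=\phi\sigma+v$ has a unique smooth $T$-periodic solution $(w,\sigma)$.

**Proof:** (a) For $p\perp\nu$, the derivative $\dot p$ is parallel to $\nu$ exactly when $\dot p=-\nu\dot\nu^Tp$. This means $p=R(t)p(0)$, which is periodic exactly when $Hp(0)=p(0)$. The nonreal eigenvalues of $H$ occur in pairs, and $-1$ has even multiplicity because $\det H=1$. The parity statement follows.

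(b) If $\kappa\equiv0$, then $p$ is a constant vector orthogonal to every $\phi(t)$. So $p=0$.

(c) Write $w=\phi y/|\phi|^2+Rz$ with $z(t)\perp\nu(0)$. Since $\dot Rz$ is parallel to $\nu$, the differential equation holds for some $\sigma$ exactly when

$$\dot z=R^T(I-\nu\nu^T)\Big(v-\frac{d}{dt}\frac{\phi y}{|\phi|^2}\Big).$$

Thus $z(T)=z(0)+z_*$, with $z_*$ determined by the data. Periodicity of $w$ is equivalent to $H(z(0)+z_*)=z(0)$, which has a unique solution. Finally, $\sigma=\phi^T(\dot w-v)/|\phi|^2$. ∎

### 3.2 Auxiliary estimates

**Lemma 2:** (a) $k\to\infty$ as $\psi\to\infty$.

(b) For every smooth $T$-periodic $\sigma$, there is a unique smooth $T$-periodic function $Z[\sigma]=(z,\dot z,\dots,z^{(n-1)})^T$ with $B^TQZ[\sigma]=\sigma$.

**Proof:** (a) The form $x^TPx$ is the optimal value of the cost $\int(\psi|x|^2+u^2)$ for the pair $(A,\sqrt\alpha\,bB)$. Hence $P\le\psi P|_{\psi=1}$ for $\psi\ge1$. Taking the trace of (3) shows that $|PB|^2$ is at most a constant times $\psi$. So $k$ is at least a positive constant times $\sqrt\psi$.

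(b) Let $v=(1,\zeta,\dots,\zeta^{n-1})^T$ with $\zeta\in\mathbb C$, and suppose $B^TQv=0$. The vector $\bar Av-\zeta v$ is a multiple of $B$. Therefore

$$-k|v|^2=\mathrm{Re}\,(v^*Q\bar Av)=(\mathrm{Re}\,\zeta)\,v^*Qv,$$

so $\mathrm{Re}\,\zeta<0$. The equation for $z$ thus has a Hurwitz characteristic polynomial, with leading coefficient $B^TQB>0$. ∎

A *window* is an interval $I$ of length $2T$, and $\|\cdot\|$ denotes the norm of $L^2(I)$. The next lemma is a variant of the standard persistent-excitation estimate [7], [8].

**Lemma 3:** Let Assumptions 1 and 2 hold. If $\varphi(t,E)^T\theta=\dot y_1+y_2$ on a window $I$, then

$$\sup_I|\theta|\le L\Big(\|E\|\sup_I|\theta|+\|\dot\theta\|+\|y_1\|+\|y_2\|\Big). \tag{9}$$

Consequently, there is $\Delta_0>0$, depending only on $\varphi$, such that solutions of (6) satisfy

$$\|E\|\le\Delta_0\quad\Longrightarrow\quad\sup_I|w|\le L_1\gamma\|E\|+C(1+\|\delta\|). \tag{10}$$

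**Proof:** Let $I=[t_0,t_0+2T]$ and $\chi(t)=\sin^2\big(\pi(t-t_0)/(2T)\big)$. Since $\chi\ge\frac12$ on an interval of length $T$,

$$G=\int_I\chi\phi\phi^T\,dt\ \ge\ \frac12\int_0^T\phi\phi^T\,dt>0.$$

For $\tau\in I$,

$$G\theta(\tau)=\int_I\chi\phi\,\big[\phi^T(\theta(\tau)-\theta(t))+(\phi-\varphi)^T\theta(t)+\dot y_1+y_2\big]\,dt.$$

Use $|\phi-\varphi|\le L|E|$ and integrate the $\dot y_1$ term by parts. This proves (9).

For (10), take $\theta=w/\gamma$, $y_1=-B^TE/\gamma$ and $y_2=(B^T\bar AE+h-g+\delta)/\gamma$. Then $\|\dot\theta\|\le L\|E\|$. If $\|E\|$ is small, the first term on the right of (9) can be absorbed into the left side. ∎

### 3.3 Accuracy in the absence of resonance

**Theorem 1:** Let Assumptions 1 and 2 hold. Suppose that the graph is acyclic and every follower is nonresonant. Let $(w_i^0,\sigma_i)$ be the periodic solution of (7) for follower $i$. There is $\psi_0$, independent of $m$, $K_u$, $K_C$ and $K_\eta$, with the following property. For each choice of gains with $\psi\ge\psi_0$, there are $m_0$ and $C$ such that, for $m\ge m_0$, every solution satisfies

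$$\limsup_{t\to\infty}\Big|E_i(t)-\frac{Z_i[\sigma_i](t)}{\gamma_i}\Big|\le\frac{C}{m^{3/2}},\qquad \limsup_{t\to\infty}|w_i(t)-w_i^0(t)|\le\frac Cm. \tag{11}$$

The leading term vanishes identically exactly when $h_0$ is a constant linear combination of the components of $\phi$. Otherwise the ultimate error of that follower has exact order $1/m$.

**Proof:** We use induction along a topological ordering of the graph. Suppose (11) holds for the followers that send data to the current one. Each $\gamma_i$ is a fixed multiple of $m$, so (5) gives

$$|\delta|\le C\gamma^{-1}|E| \tag{12}$$

for all large $t$. If the current follower hears only the leader, then $\delta=0$. Below, $\gamma$ is large enough that (12) implies $|\delta|\le|E|$.

We use the following observation twice. Suppose a continuous function $V\ge0$ satisfies $V(t+2T)\le\max\{V(t)-a,\,M\}$ for all large $t$, where $a>0$ and $M\ge0$. Then $V\le M$ eventually.

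*Step 1: a first bound on the weights.* Let $V_0=\frac12E^TQE+\frac1{2\gamma}|w|^2$. Since $s\,g(s)\ge0$, for $k\ge4L$ we have

$$\dot V_0\le-(k-L)|E|^2+L|E|\le-\frac k2|E|^2+\frac{L^2}{k}.$$

Put $\Delta_1=\min\{\Delta_0,1/(2L_1)\}$, and require $k\Delta_1^2/2\ge2TL^2/k+1$.

On a window with $\|E\|>\Delta_1$, the function $V_0$ decreases by at least $1$. On a window with $\|E\|\le\Delta_1$, (10) gives $|w|\le\gamma/2+C$. Moreover, $|E|\le\Delta_1/\sqrt{2T}$ at some point of that window, so $V_0\le\gamma/8+C$ at its end.

Hence $V_0\le\gamma/8+C$ eventually. For large $\gamma$, this gives $|w|\le\gamma$ eventually.

*Step 2: an approximate periodic solution.* Let $E^1=Z[\sigma]$, and let $h_E$ and $\varphi_E$ be the Jacobians at $(t,0)$. By Lemma 1(c), there is a periodic pair $(w^1,\sigma')$ with

$$\begin{aligned}
\phi^Tw^1&=h_EE^1-(\varphi_EE^1)^Tw^0-g'(0)\sigma-B^T(\dot E^1-\bar AE^1),\\
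\dot w^1&=\phi\sigma'+\sigma\,\varphi_EE^1 .
\end{aligned}$$

Define

$$E^*=\gamma^{-1}E^1+\gamma^{-2}Z[\sigma'],\qquad w^*=w^0+\gamma^{-1}w^1,\qquad s^*=B^TQE^*.$$

This pair satisfies the first $n-1$ rows of (6) exactly. By Taylor expansion, it satisfies the remaining rows, with $\delta=0$, up to $O(\gamma^{-2})$.

The functions $w^0$ and $\sigma$ depend only on $h$ and $\varphi$. Hence $|w^*|+\gamma|s^*|\le L$ for large $\gamma$.

*Step 3: attraction.* Put $e=E-E^*$ and $\theta=(w-w^*)/\gamma$. By Step 1, $|\theta|\le2$ eventually. Subtraction gives

$$\begin{aligned}
\dot e&=\bar Ae+B\big[-\gamma\varphi(t,E)^T\theta-(g(s)-g(s^*))+\xi\big],\\
\dot\theta&=\varphi(t,E)(s-s^*)+\gamma^{-1}\zeta,
\end{aligned}$$

where

$$\begin{aligned}
\xi&=h(t,E)-h(t,E^*)-\big(\varphi(t,E)-\varphi(t,E^*)\big)^Tw^*+\delta+O(\gamma^{-2}),\\
\zeta&=\gamma s^*\big(\varphi(t,E)-\varphi(t,E^*)\big)+O(\gamma^{-2}).
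\end{aligned}$$

By (12) and $E^*=O(\gamma^{-1})$, we have $|\xi|+|\zeta|\le L|e|+C\gamma^{-2}$.

Apply (9) with $y_1=-B^Te/\gamma$ and $y_2=(B^T\bar Ae-g(s)+g(s^*)+\xi)/\gamma$. On every sufficiently late window,

$$\begin{aligned}
\|y_1\|+\|y_2\|&\le C\gamma^{-1}\|e\|+C\gamma^{-3},\\
\|\dot\theta\|&\le L\|e\|+C\gamma^{-3},\\
\|E\|\sup_I|\theta|&\le2\|e\|+C\gamma^{-1}\sup_I|\theta| .
\end{aligned}$$

For large $\gamma$, it follows that

$$\sup_I|\theta|\le L\|e\|+C\gamma^{-3}. \tag{13}$$

Now let $V=\frac12e^TQe+\frac\gamma2|\theta|^2$. The cross terms in $\dot V$ cancel and $g$ is nondecreasing, so

$$\dot V\le-k|e|^2+D,\qquad D=(|e|+|\theta|)(L|e|+C\gamma^{-2}).$$

By (13) and Young's inequality, $\int_ID\le L_2\|e\|^2+C_2\gamma^{-4}$ for some $C_2>0$ independent of $m$. Require $k\ge L_2+1$. There are two cases.

If $\|e\|^2>2C_2\gamma^{-4}$, then $V$ decreases over the window by at least $C_2\gamma^{-4}$.

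Otherwise, (13) gives $\sup_I|\theta|=O(\gamma^{-2})$, and $|e|=O(\gamma^{-2})$ at some point of $I$. At that point $V=O(\gamma^{-3})$. During the rest of the window, $V$ increases by at most $\int_ID=O(\gamma^{-4})$.

Thus $V=O(\gamma^{-3})$ eventually. This means $e=O(\gamma^{-3/2})$ and $w-w^*=O(\gamma^{-1})$, which proves (11) and completes the induction.

All the conditions imposed on $k$ involve only $h$ and $\varphi$, so Lemma 2(a) supplies $\psi_0$. Finally, $Z[\sigma]\equiv0$ exactly when $\sigma\equiv0$. By (7) and uniqueness, this happens exactly when $h_0=\phi^Tw^0$ for a constant vector $w^0$. ∎

**Remark 2:** By (11), the output error $\varphi^Tw-h$ is ultimately $O(1/m)$. The network reproduces the uncertainty along the orbit by moving its weights periodically. The weights do not converge unless $h_0$ is in the span of the features.

### 3.4 Accuracy in the presence of resonance

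**Theorem 2:** Let Assumptions 1 and 2 hold. Suppose some follower has a neutral direction with drift $\beta\ne0$. Let $\Lambda\ge0$ be a Lipschitz constant of its features with respect to $E$. For any graph and any gains, there is $c>0$ such that, for every $m\ge1$, every solution satisfies

$$\liminf_{t\to\infty}\frac1t\int_0^t|\mathbf E(\tau)|^2d\tau\ \ge\ \frac{c}{1+\Lambda m}. \tag{14}$$

In particular, if the features are evaluated on the reference instead of the follower's state, then $\Lambda=0$ and the bound is independent of $m$.

**Proof:** Replacing $p$ by $-p$ if necessary, assume $\beta>0$. From (5) and (6),

$$\varphi^Tw=h_0-B^T\dot E+O(|\mathbf E|). \tag{15}$$

Since $p^T\phi=0$,

$$\frac{d}{dt}p^Tw=\kappa\,\varphi^Tw+\kappa(\phi-\varphi)^Tw+\gamma s\,p^T(\varphi-\phi).$$

Therefore

$$\frac{d}{dt}p^Tw=\kappa h_0-\kappa B^T\dot E+O\big(|\mathbf E|+\Lambda|E||w|+\Lambda\gamma|E|^2\big). \tag{16}$$

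Define

$$I_j=[jT,(j+2)T],\qquad \mathcal E_j=\|\mathbf E\|_{L^2(I_j)},\qquad F_j=\frac1T\int_{jT}^{(j+1)T}p^Tw\,dt,\qquad \Gamma=1+\Lambda\gamma.$$

We claim that, for all $j$,

$$F_{j+1}-F_j\ge\frac\beta2-C\,\Gamma\,\mathcal E_j^2. \tag{17}$$

Let $\Psi_j(t)=1-|t-(j+1)T|/T$ on $I_j$. Then

$$F_{j+1}-F_j=\int_{I_j}\Psi_j\frac{d}{dt}(p^Tw)\,dt,\qquad \int_{I_j}\Psi_j\kappa h_0\,dt=\beta .$$

Call $j$ *good* if $\mathcal E_j\le\Delta_0$. For good $j$, (10) gives $\sup_{I_j}|w|\le C(1+\gamma\mathcal E_j)$. Multiply (16) by $\Psi_j$ and integrate the $\dot E$ term by parts. The result is

$$F_{j+1}-F_j\ge\beta-C(\mathcal E_j+\Lambda\gamma\mathcal E_j^2),$$

and Young's inequality yields (17). If $\Lambda=0$, this argument needs no bound on $w$ and applies to every $j$.

If $\Lambda>0$ and $j$ is not good, use $|\dot w|\le L\gamma|E|$ and the periodicity of $p$:

$$F_{j+1}-F_j=\frac1T\int_{jT}^{(j+1)T}p(t)^T\big(w(t+T)-w(t)\big)\,dt\ge-C\gamma\mathcal E_j .$$

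Since $\mathcal E_j>\Delta_0$, this also implies (17). The claim is proved.

Fix an integer $M$, and let $M'$ be the last good index not exceeding $M$, or $0$ if there is none. By (10), $F_{M'}$ is bounded independently of $M$. Summing (17) gives

$$C\,\Gamma\sum_{j<M'}\mathcal E_j^2\ge\frac{\beta M'}{2}-K,$$

where $K$ may depend on $m$ and the solution, but not on $M$. Each index in $(M',M]$ contributes at least $\Delta_0^2\ge\Delta_0^2/\Gamma$ to the sum of the $\mathcal E_j^2$. Hence

$$\liminf_{M\to\infty}\frac1M\sum_{j\le M}\mathcal E_j^2\ge\frac1\Gamma\min\Big\{\frac{\beta}{2C},\Delta_0^2\Big\}.$$

Almost every time belongs to at most two of the windows $I_j$, and $\gamma$ is a fixed multiple of $m$. This proves (14). ∎

**Remark 3:** By Lemma 1(b), the drift of a nonzero neutral direction is a nonconstant affine functional of $(f_i,\omega_i)$. So $\beta=0$ is a hyperplane. Suppose $X_0$ is a periodic orbit of least period $T$ of a smooth autonomous system. Then $r_i$ is an embedded circle, and every smooth periodic function has the form $f_i\circ r_i$. In that case the same statement holds for $f_i$ alone.

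For second-order agents, the original features can also produce an error floor. Take $n=2$ and the features (2). For $x_1>0$, write

$$\varphi(X)=\rho(X)\big(\cos\vartheta(X),\,\sin\vartheta(X)\big)^T,\qquad \rho>0,\quad |\vartheta|<\pi/2.$$

Along a reference with positive position, $p=(-\sin\vartheta,\cos\vartheta)^T$ is a neutral direction, with $\kappa=-\dot\vartheta/\rho$.

**Theorem 3:** Let $n=2$, use the features (2), and let Assumptions 1 and 2 hold. Suppose some follower has a positive reference position at all times, and the neutral direction just defined has $\beta>0$. For any graph and any gains, there is $c>0$ such that, for every $m\ge1$, every solution satisfies

$$\limsup_{t\to\infty}|\mathbf E(t)|\ge c .$$

**Proof:** Suppose $|\mathbf E(t)|\le\Delta$ for all large $t$. Take $\Delta$ small enough that $\Delta\sqrt{2T}\le\Delta_0$ and that $X=r+E$ stays in a fixed compact subset of $\{x_1>0\}$. By (10), $w$ is bounded. Define

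$$F=w^T\big(-\sin\vartheta(X),\,\cos\vartheta(X)\big)^T.$$

The vector $\dot w$ is parallel to $\varphi(X)$, so $\dot F=-(\dot\vartheta/\rho)\,\varphi^Tw$, with $\vartheta$ and $\rho$ now evaluated along $X$.

Put $v=B^T\dot E$. The chain rule gives

$$-\frac{\dot\vartheta}{\rho}=\kappa-\mu(X)v+O(\Delta),\qquad \mu(X)=\frac{\tanh x_1\,\mathrm{sech}^2x_2}{\rho^3}\ge\mu_0>0.$$

By (15), $\varphi^Tw=h_0-v+O(\Delta)$. Multiplying these two expressions, we obtain

$$\dot F\ge\kappa h_0-\big(\kappa+\mu(r)h_0\big)v+\mu_0v^2-C\Delta(1+|v|).$$

The last two terms together are at least $-C\Delta$. The term linear in $v$ has a smooth periodic coefficient, so integration by parts bounds its long-run average by $C\Delta$ in absolute value. Hence

$$\liminf_{t\to\infty}\frac{F(t)}{t}\ge\frac\beta T-C\Delta .$$

If $\Delta$ is below a threshold independent of $m$, the right side is positive. This contradicts the boundedness of $w$. ∎

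## 4 APPLICATIONS AND EXAMPLES

### 4.1 The parity law

Let $\mathcal Y$ be the set of smooth $T$-periodic leaders $y_0$ with $y_0+id>0$ for $i=1,\dots,N$, equipped with the $C^n$ topology.

**Proposition 1:** For the features (2), Assumption 2 holds on an open dense subset of $\mathcal Y$. If $n$ is odd, all followers are also nonresonant on an open dense subset of $\mathcal Y$.

**Proof:** It suffices to treat one follower, whose reference position $y$ ranges over the convex set of positive periodic functions. On this set $\phi_1>0$. Consider the determinants

$$\det\int_0^T\phi\phi^Tdt,\qquad \det(H-I)=\det\big(R(T)-I+\nu(0)\nu(0)^T\big).$$

Both are continuous in $y$ and real-analytic along segments. It is therefore enough to find, for each of them, one $y$ at which it is nonzero.

Take

$$y=1+\epsilon Y,\qquad Y=\sum_{l=1}^{\lfloor n/2\rfloor}\sin(2\pi lt/T).$$

The functions $\dot Y,\dots,Y^{(n-1)}$ have mean zero. They are linearly independent, because a nonzero polynomial of degree at most $n-2$ cannot vanish at $2\lfloor n/2\rfloor$ distinct points. As $\epsilon\to0$, we have $\phi_1\to\tanh1$ and $\phi_{j+1}/\epsilon\to Y^{(j)}$ uniformly. So the first determinant is nonzero for small $\epsilon>0$.

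Now let $n$ be odd, and put $U=(\dot Y,\dots,Y^{(n-1)})^T/\tanh1$. The last $n-1$ coordinates of $\nu$ equal $\epsilon U+O(\epsilon^2)$ in $C^1$. Use the last $n-1$ coordinates $p'$ to parametrize vectors $p\perp\nu$. The equation $\dot p=-\nu\dot\nu^Tp$ becomes

$$\dot p'=\big(-\epsilon^2U\dot U^T+O(\epsilon^3)\big)p'.$$

In these coordinates,

$$H=I-\epsilon^2\int_0^TU\dot U^Tdt+O(\epsilon^3).$$

By the linear independence above, $U=Sz$ with $S$ invertible, where $z$ lists the $n-1$ functions $\cos(2\pi lt/T)$ and $\sin(2\pi lt/T)$. The matrix $\int_0^Tz\dot z^Tdt$ is block diagonal with invertible blocks $\pi l\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. Hence $H-I$ is invertible for small $\epsilon>0$. ∎

Combining Proposition 1, Lemma 1, Remark 3 and Theorems 1 and 2 gives the main conclusion.

**Corollary 1:** Consider (1)–(4) with smooth globally Lipschitz $f_i$ and smooth $T$-periodic $\omega_i$. For every leader in an open dense subset of $\mathcal Y$, the following statements hold.

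1) If $n$ is odd, the graph is acyclic and $\psi\ge\psi_0$, then every solution has ultimate error $O(1/m)$ as $m\to\infty$.

2) If $n$ is even and $(f_1,\omega_1)$ lies outside one affine hyperplane, then for any graph and any fixed gains, every solution has long-run root-mean-square error at least $c\,m^{-1/2}$.

### 4.2 Three features

For $q=3$, the holonomy is parallel transport on the sphere $S^2$. By the Gauss–Bonnet theorem, transport around a regular simple closed curve is a rotation through the enclosed area, up to sign [15]. Suppose that $\phi_1>0$ and that $(\phi_2/\phi_1,\phi_3/\phi_1)$ traces such a curve once per period. The enclosed spherical area then lies strictly between $0$ and $2\pi$, so the follower is nonresonant. Assumption 2 follows, since a constant vector orthogonal to $\phi$ would be a neutral direction.

**Example 1 (third-order agents):** Use (2) with reference position $y_c+a\sin(2\pi t/T)$, where $y_c>a>0$. The polar angle of $(\phi_2,\phi_3)$ has a nonvanishing derivative and makes one turn per period. Every such follower is nonresonant.

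**Example 2 (platoons):** On a straight road the position feature saturates. Replace it by its limit, so that $\varphi=(1,\tanh x_2,\tanh x_3)^T$. Let $f_i$ depend only on speed and acceleration, and let the leader's speed be periodic. The theorems use only (5), (6) and Assumptions 1 and 2, so they apply although the position is unbounded. If the leader's speed–acceleration curve is regular and simple, every follower is nonresonant.

**Example 3 (one feature more or less):** Let $n=2$. Let the leader follow a periodic orbit of least period $T$ of a smooth autonomous system, with positive reference positions $y$. If $h_0=|\phi|\,y$, then

$$\beta=-\int_0^T\dot\vartheta\,y\,dt=\int_0^T\vartheta\,\dot y\,dt>0,$$

because $\vartheta$ has the sign of $\dot y$. By Theorem 3, the two features (2) leave an error floor.

Now add the constant feature $1$ as the first component. A periodic orbit is a regular simple curve, so every follower becomes nonresonant. On an acyclic graph with $\psi\ge\psi_0$, the error is then $O(1/m)$. The same rate holds with the constant feature alone, since every follower is nonresonant when $q=1$.

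### 4.3 Optimality of the exponent in Theorem 2

System (6) and the proof of Theorem 2 also make sense for $n=1$. Take $N=1$, $\bar A=-k$, $g=\delta=0$ and $h\equiv1$. Let

$$\varphi=\mathcal R(t)(1,\tanh E)^T,$$

where $\mathcal R(t)$ is the planar rotation through angle $t$. The neutral direction $(-\sin t,\cos t)^T$ has $\kappa=-1$ and $\beta=-2\pi$.

Put $\epsilon=\gamma^{-1/2}$, $E=\epsilon x$ and $w=\mathcal R(t)(1+y,z)^T$. In the time $t/\epsilon$, the system is autonomous:

$$x'=-y-\epsilon(k+z)x+O(\epsilon^3),\qquad y'=x+\epsilon z,\qquad z'=\epsilon(x^2-1-y)+O(\epsilon^3).$$

Use the polar angle of $(x,y)$ as the independent variable, and let $\rho$ be the radius. The averaged field for $(\rho,z)$ is

$$\epsilon\big(-(k+z)\rho/2,\ \rho^2/2-1\big).$$

It has a zero at $(\sqrt2,-k)$ with invertible Jacobian. By the first-order averaging theorem, such a zero is the limit of periodic solutions of the full system as $\epsilon\to0$ [16, Theorem 11.5]. These solutions have mean-square error $(1+o(1))/\gamma$. So the exponent in (14) cannot be improved under Assumptions 1 and 2 alone.

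## 5 DISCUSSION

Under the hypotheses of Theorem 1, duplicated neurons do improve accuracy without limit, although they add no approximation power. The platoon in [1] has $n=3$, which is the favorable parity, so its reported improvement with width is consistent with our results. We do not claim that its finite simulation satisfies our hypotheses.

Since $m$ enters only through $\gamma$, the theorems also describe any fixed bounded feature set under a large learning rate. The case $N=1$ is a single adaptive loop. The relevant parity is always that of the number of independent features.

Several questions remain open. We have not shown that acyclicity or the gain threshold in Theorem 1 is necessary. For the features (2) with $n$ even, the exact rate is undetermined outside Theorem 3, because the example in Section 4.3 uses different features. Nonperiodic leaders, leakage and projection are not treated. The theorems hold for all initial conditions, so they remain valid after finitely many DoS attacks of finite length. They do not cover persistent attacks.

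## 6 CONCLUSION

For a periodic leader, the benefit of widening the network of [1] is governed by the holonomy of its features. Without resonance, on an acyclic graph and above a fixed gain threshold, the ultimate error is $O(1/m)$ for smooth Lipschitz uncertainties that the network need not represent. An even number of independent features always produces resonance. For all uncertainties outside a hyperplane, the root-mean-square error is then at least of order $m^{-1/2}$, and for second-order agents the ultimate error can stay bounded away from zero at every width.
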